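# The Price of Narrow Sub-networks: A Width–Regularization Trade-off for Parallel ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex formulations of parallel ReLU networks allow any number of sub-networks, but they are tractable only when each sub-network is narrow. We ask how much path regularization is needed for narrow sub-networks to imitate a wide one. The target has unit normalized path norm, the accuracy is $\epsilon$ on the unit ball, and each sub-network has at most $m$ first-layer neurons. For three-layer targets, we prove that the worst-case cost is

$$\exp\Big(\Theta\big(\min\{\epsilon^{-2/3},\,(m\epsilon)^{-2}\}\big)\Big)$$

up to polynomial factors in $1/\epsilon$, for every $m$. The same law holds for targets of arbitrary depth, up to logarithmic factors in the exponent. No constant depends on the input dimension or on the target's widths or depth. Thus width starts to help at $\epsilon^{-2/3}$, and it removes the exponential cost near $\epsilon^{-1}$. If the sub-networks themselves must have three layers, the second threshold moves to $\epsilon^{-2+o(1)}$.

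## 1 Introduction

Ergen and Pilanci [1] represent the training of path regularized parallel ReLU networks as a convex program, extending the two-layer theory of [2]. Their program treats two ways of enlarging a network very differently. Adding sub-networks leaves its size unchanged, whereas widening them makes it grow exponentially. It is therefore natural to replace each wide sub-network by many narrow ones.

Universal approximation says that this is always possible. It does not control the regularizer, which decides whether training will select the replacement. In this paper, we determine how the regularization cost of the replacement depends on the permitted width.

## 2 Parallel Neural Networks

A parallel network whose sub-networks have one neuron each is an ordinary two-layer network. Our question therefore interpolates between depth separation, where the width is one, and compression by sampling, where the width is of order $\epsilon^{-2}$. To our knowledge, the widths in between have not been studied. Table 1 summarizes the comparison.

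**Table 1:** Logarithm of the resources needed for accuracy $\epsilon$. The first two rows count neurons, and the others measure norms. The target of [8] is rescaled to unit norm. Additive $\log(1/\epsilon)$ terms are omitted.

| | Target | Sub-network width | Bound |
|---|---|---|---|
| [6] | Lipschitz radial | $1$ | $O(\epsilon^{-9}\log(d/\epsilon))$ |
| [7] | three layers, width $m_1$ | $1$ | $O(\epsilon^{-3}\log(m_1/\epsilon))$ |
| [8] | three layers | $1$ | at least $\epsilon^{-c}$ for some $c>0$ |
| **Theorem 1** | three layers | any $m$ | $\Theta(\min\{\epsilon^{-2/3},(m\epsilon)^{-2}\})$ |
| **Theorem 2** | any depth | any $m$ | the same, up to logarithms |

**Notation and preliminaries:** We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_2$ for its unit ball in $\mathbb R^d$, and $(t)_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $0<\epsilon\le 1/4$ and $\ell=\log(1/\epsilon)$.

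Biases enter through $\bar x=(x,1)$. A parallel network with $K$ sub-networks, $L$ layers and hidden widths $m_1,\dots,m_{L-1}$ computes

$$f_\theta(x)=\sum_{k=1}^K\big((\bar x^TW_{1k})_+\cdots W_{(L-1)k}\big)_+w_{Lk}.$$

The path regularizer of [1] is

$$\mathcal R(\theta)=\sum_{k=1}^K\Big(\sum_{j_1,\dots,j_L}\|w_{1kj_1}\|^2\prod_{l=2}^Lw_{lkj_{l-1}j_l}^2\Big)^{1/2},$$

where $w_{lkj}$ is the $j$th column of $W_{lk}$ and $m_L=1$.

### 2.1 Our Contributions

- We determine the trade-off between first-layer width and path regularization for three-layer targets, up to constants in the exponent (Theorem 1). The lower bound allows sub-networks of any depth with arbitrarily wide later layers.
- We show that deeper targets obey the same law up to logarithms, uniformly in their depth (Theorem 2).
- We locate the width at which the three-layer architecture of [1] attains polynomial cost (Proposition 1). It is quadratically larger than the width that deeper sub-networks need.

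### 2.2 Overview of Our Results

Duplicating neurons drives $\mathcal R$ to zero without changing the function. To compare different widths, we define the **cost** of a network as

$$\mathcal C(\theta)=\sqrt{m_1\cdots m_{L-1}}\;\mathcal R(\theta).$$

For a fixed architecture, this only rescales the regularization coefficient. The same factor appears in Theorem 2 of [1]. The next lemma relates the cost to $\mathcal F(\theta)=\sum_k\prod_l\|W_{lk}\|_F$, so our results also apply to Frobenius norm control. All proofs are in the appendix.

**Lemma 1.** *(i) Every network $\theta$ computes the same function as a network $\theta'$ of the same shape with $\mathcal F(\theta')\le\mathcal C(\theta)$.*

*(ii) For any widths $m_l'>m_l$, it also computes the same function as a network $\theta'$ of widths $m_l'$ with*

$$\mathcal C(\theta')\le\mathcal F(\theta)\prod_{l<L}(1-m_l/m_l')^{-1/2}.$$

Let $B_3(\epsilon,m)$ be the infimum of all $B$ with the following property. For every three-layer network with $\mathcal C(\theta)\le1$, in any dimension and of any widths, there is a parallel network $\theta'$ such that

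$$m_1'\le m,\qquad \mathcal C(\theta')\le B,\qquad \sup_{x\in\mathcal B_2}|f_\theta(x)-f_{\theta'}(x)|\le\epsilon .$$

The depth, later widths and number of sub-networks of $\theta'$ are free. Define $B_\infty(\epsilon,m)$ in the same way, with targets of every depth. Finally, put

$$\psi=\min\{\epsilon^{-2/3},\,(m\epsilon)^{-2}\}.$$

## 3 Targets with three layers

**Theorem 1.** *For all $m\ge1$ and $0<\epsilon\le1/4$,*

$$c\,(\psi+\ell)\;\le\;\log\frac{B_3(\epsilon,m)}{\epsilon}\;\le\;C\,(\psi+\ell).$$

In particular, raising the width from $1$ to $\epsilon^{-2/3}$ changes the logarithm of the cost by only a constant factor. The cost is polynomial in $1/\epsilon$ if and only if $m=\Omega\big(1/(\epsilon\sqrt{\log(1/\epsilon)})\big)$.

The two terms in $\psi$ come from two constructions. A three-layer target is close to a combination of functions $e^{iTg}$, where $g$ is a two-layer network of unit norm and $|T|\le1/\epsilon$.

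In the first construction, we multiply by $e^{-r\|x\|^2/2}$. This lowers the effective frequency to $T/\sqrt r$, and it can be undone on $\mathcal B_2$ at cost $e^{O(r)}$. The two effects balance at $r=T^{2/3}$.

In the second, a sub-network reads about $m$ principal directions of the weights and $m$ random neurons. These estimate $g$ with variance $O(m^{-2})$. Removing the effect of this noise on $e^{iTg}$ costs $\exp(O(T^2/m^2))$.

A cone in dimension of order $\max\{m,\epsilon^{-2/3}\}$ shows that the better of the two constructions is always optimal.

### 3.1 Targets of arbitrary depth

**Theorem 2.** *For all $m\ge1$ and $0<\epsilon\le1/4$,*

$$\log B_3(\epsilon,m)\le\log B_\infty(\epsilon,m)\le C(1+\psi)\,\ell^4 .$$

*Moreover, every network of cost at most one is within $\epsilon$ on $\mathcal B_2$ of a two-layer network of cost $\exp(C\epsilon^{-2/3}\ell^2)$.*

**Remark 1.** Consider $n$ samples in $\mathcal B_2$ and a nonnegative loss $\mathcal L$ that is $R$-Lipschitz in the prediction vector. For $B>B_\infty(\epsilon,m)$, each network $\theta$ has a narrow replacement of cost at most $B\,\mathcal C(\theta)$ whose predictions differ by at most $\epsilon\,\mathcal C(\theta)$. Hence

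$$\inf_{\theta:\,m_1\le m}\Big\{\mathcal L+\frac\beta B\,\mathcal C(\theta)\Big\}\le\Big(1+\frac{R\sqrt n\,\epsilon}{\beta}\Big)\inf_\theta\big\{\mathcal L+\beta\,\mathcal C(\theta)\big\}.$$

Thus, dividing $\beta$ by $B$ compensates for the width restriction on every such dataset.

### 3.2 Representational power: Three-layer versus deeper sub-networks

For $m\gg\epsilon^{-2/3}$, our sub-networks use a bounded number of additional layers after the narrow one. Some additional depth is necessary.

**Proposition 1.** *Define $\tilde B(\epsilon,m)$ like $B_3(\epsilon,m)$, but require $\theta'$ to have three layers. Then $\tilde B(\epsilon,m)\le2$ for $m\ge6\epsilon^{-2}$. For each $\delta\in(0,2)$ and all sufficiently small $\epsilon$,*

$$m\le\epsilon^{-2+\delta}\quad\Longrightarrow\quad\log\tilde B(\epsilon,m)\ge\epsilon^{-\delta/9}.$$

## 4 Related Work

Eldan and Shamir [4] and Daniely [5] separated two and three layers by neuron count. Parkinson et al. [8] did so by weight norm, and [9] gives separations at a fixed norm budget in fixed dimension. Brunck et al. [10] proved that two hidden layers can simulate any ReLU network exactly when size is unrestricted.

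The closest results on the dependence on $\epsilon$ are those of Safran, Eldan and Shamir [6] and Venturi et al. [7]. We use the cone considered in [6] as our hard target. As in [7], we expand powers of a shallow network into Fourier terms. Both papers approximate by two-layer networks, which corresponds to $m=1$.

Several of our tools are borrowed. Lemma 1(i) is the rescaling argument of [3]. Neuron sampling and the passage from Fourier integrals to networks are due to Maurey and Barron [11]. Our principal component step applies the low-rank idea of [1] to the weights rather than the data. We also use the Poisson estimator of an exponential [12] and multilevel Monte Carlo [13]. The frequency accounting in Theorem 2 is inspired by quantum algorithms for nested expectations [14] and gradients [15]. The use of polynomial approximation of $|t|$ in the lower bound has a statistical counterpart in [16].

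## 5 Concluding Remarks

The regularization needed to compensate for a narrow first layer is governed by $\min\{\epsilon^{-2/3},(m\epsilon)^{-2}\}$, and three-layer targets are already the hardest up to logarithms. These are approximation results, and they do not give a polynomial-time training algorithm. We leave open whether Theorem 2 needs any logarithmic factor. We also leave open the exact order of $\log\tilde B$ between the widths $\epsilon^{-2/3}$ and $\epsilon^{-2}$.

## References

[1] T. Ergen, M. Pilanci. Path regularization: A convexity and sparsity inducing regularization for parallel ReLU networks. NeurIPS, 2023.

[2] M. Pilanci, T. Ergen. Neural networks are convex regularizers. ICML, 2020.

[3] B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.

[4] R. Eldan, O. Shamir. The power of depth for feedforward neural networks. COLT, 2016.

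[5] A. Daniely. Depth separation for neural networks. COLT, 2017.

[6] I. Safran, R. Eldan, O. Shamir. Depth separations in neural networks: What is actually being separated? COLT, 2019.

[7] L. Venturi, S. Jelassi, T. Ozuch, J. Bruna. Depth separation beyond radial functions. JMLR, 2022.

[8] S. Parkinson, G. Ongie, R. Willett, O. Shamir, N. Srebro. Depth separation in norm-bounded infinite-width neural networks. COLT, 2024.

[9] Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou. arXiv:2612.20642.

[10] F. Brunck, C. Hertrich, K. Ruess, J. Stade, A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587.

[11] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.

[12] A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. JRSS B, 2006.

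[13] M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.

[14] J. Blanchet, Y. Hamoudi, M. Szegedy, G. Wang. Quantum speedup of non-linear Monte Carlo problems. 2025.

[15] S. Jordan. Fast quantum algorithm for numerical gradient estimation. Phys. Rev. Lett., 2005.

[16] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Relat. Fields, 1999.

[17] R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.

[18] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

[19] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.

## A Appendix

### A.1 Proof of Lemma 1

We treat each sub-network separately and process the layers $l=1,\dots,L-1$ in order.

(i) If a neuron has zero incoming vector, set its outgoing weights to zero. Otherwise, normalize its incoming vector and multiply its outgoing weights by the old norm. This preserves the function and $\mathcal R$. Afterwards, the squared path products ending at any nonzero neuron sum to one. The sub-network therefore contributes $\|w_L\|$ to $\mathcal R$, while $\|W_l\|_F\le\sqrt{m_l}$ for $l<L$.

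(ii) We may assume that no layer is zero. Replace neuron $j$ of layer $l$ by

$$n_j=\big\lceil(m_l'-m_l)\|w_{lj}\|^2/\|W_l\|_F^2\big\rceil$$

copies, dividing its incoming and outgoing weights by $\sqrt{n_j}$. The function is preserved and no Frobenius norm increases. There are at most $m_l'$ neurons, and we pad with zeros. Each incoming vector now has norm at most $\|W_l\|_F/\sqrt{m_l'-m_l}$. The path norm is at most $\|w_L\|$ times the product of these bounds. ∎

### A.2 Proof of Theorem 1: lower bound

By Lemma 1, a network of cost $B$ is bounded by $\sqrt2B$ on $\mathcal B_2$. The target $((x_1)_+)_+$ thus gives $B_3\ge1/2$, so $\log(B_3/\epsilon)\ge\ell/2$. It remains to show that $\log B_3\ge c\psi-C\ell$, since a suitable convex combination of the two bounds gives the claim.

Let $E_n$ denote the best uniform approximation error on $[-1,1]$ by polynomials of degree $n$. We use three classical facts [17]:

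- $E_n(|s|)\ge c/n$.
- $E_n(\phi)=O(n^{-2})$ if $\phi'$ is Lipschitz.
- $E_n(\phi)\le2Me^{-n\eta}/\eta$ if $\phi$ is analytic and bounded by $M$ in the ellipse with foci $\pm1$ and semi-axes $\cosh\eta,\sinh\eta$.

**The target.** Let $d=\max\{16m,\lceil\epsilon^{-2/3}\rceil\}$, so that $(\epsilon d)^{-2}\asymp\psi$. Let $U$ be uniform on the unit sphere, and put $\gamma=\mathbb E(U_1)_+\ge c/\sqrt d$. Consider

$$f(x)=\tfrac\gamma2\big(\|x\|-2^{-1/2}\big)_+=\Big(\tfrac12\mathbb E(U^Tx)_+-\tfrac12\gamma\,2^{-1/2}\Big)_+ .$$

Replace the expectation by an average over $N$ unit vectors, with $N$ large enough that the uniform error is at most $\epsilon$. Produce the constant by $N$ identical neurons with output $\gamma/\sqrt2$. The resulting network has $m_1=2N$, $m_2=1$ and second-layer weights $\pm1/(2N)$, so its cost is at most one.

Suppose that a network $f'$ with $m_1'\le m$ and cost at most $B$ approximates it within $\epsilon$. Then $|f-f'|\le2\epsilon$ on $\mathcal B_2$.

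For a function $F$, write $\bar F(\tau)=\mathbb EF(U/\sqrt\tau)$ for $\tau\in[1,3]$. The function $s\mapsto\bar f(2+s/2)/\gamma$ does not depend on $d$. It is a positive multiple of $|s|$ plus a function with Lipschitz derivative. The first two facts give

$$E_n\big(\bar f(2+s/2)\big)\ge\frac{c_1}{n\sqrt d}\qquad(n\ge1)\tag{1}$$

for an absolute constant $c_1\in(0,1]$.

**Spherical averages of narrow sub-networks.** A sub-network $F$ of $f'$ satisfies $F(x)=F(Px)$ for an orthogonal projection $P$ of rank $m$. On the range of $P$, the vector $PU/\sqrt\tau$ has density

$$\pi_\tau(y)=c_{d,m}\,\tau^{m/2}(1-\tau\|y\|^2)_+^{(d-m-2)/2}.$$

For $\|y\|\le1/2$, this extends analytically to $0<\operatorname{Re}\tau<4$. For real $\tau\in[1,3]$, both $1/\tau$ and $\|y\|^2/(1-\tau\|y\|^2)$ are at most one. Therefore

$$|\pi_{\tau+it}(y)|\le\pi_\tau(y)(1+t^2)^{(d-2)/4}\le\pi_\tau(y)\,e^{dt^2/4}.$$

Since $\mathbb E\|PU\|\le\sqrt{m/d}\le1/4$, concentration on the sphere gives $\Pr(\|PU\|>1/2)\le2e^{-cd}$.

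Let $A(\zeta)$ be the sum of $\int_{\|y\|\le1/2}F(y)\pi_\zeta(y)\,dy$ over all sub-networks. Their suprema on $\mathcal B_2$ sum to at most $\sqrt2B$. Thus, for $\tau\in[1,3]$,

$$|A(\tau+it)|\le2Be^{dt^2/4},\qquad|A(\tau)-\overline{f'}(\tau)|\le CBe^{-cd}.$$

For $1\le n\le d$, apply the third fact to $A(2+s/2)$ with $\eta=n/d$. On that ellipse, $2+s/2$ has real part in $[1,3]$ and imaginary part at most $\eta$ in absolute value. Together with (1), this gives

$$\frac{c_1}{n\sqrt d}\le2\epsilon+CB\,d\,e^{-cn^2/d}.$$

Take $n=\lfloor c_1/(4\epsilon\sqrt d)\rfloor$, which is at most $d$. If $n=0$, then $\psi\le C$ and the claim follows from $B_3\ge1/2$. Otherwise the left side is at least $4\epsilon$, while $d\le\epsilon^{-2}$ and $n^2/d\ge c\psi$. Hence $B\ge c\,\epsilon^3e^{c\psi}$. ∎

### A.3 A normal form for the upper bounds

We start with four reductions.

- Error $C\epsilon$ suffices, since we can rescale $\epsilon$.
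- We may assume $m\le1/\epsilon$, since the required cost is nonincreasing in $m$ and $\psi\le4$ at $m=\lfloor1/\epsilon\rfloor$.
- An integral of uniformly bounded, uniformly Lipschitz functions on a ball may be replaced by a finite sum of the same total weight, with arbitrarily small error.
- We may treat the terms of a convex combination separately. Our approximants for a given target have a common depth, and Lemma 1(ii) equalizes their later widths, so their costs add.

By Lemma 1(i), it is therefore enough to treat one sub-network with $\|W_l\|_F=1$ for all $l$. We assume $L\ge3$, since a two-layer target is already a sum of single neurons of total cost at most one.

**Sampling a layer.** Let neuron $j$ of a hidden layer have incoming vector $a_j$ and outgoing vector $b_j$. Put $p_j=(\|a_j\|^2+\|b_j\|^2)/2$. Draw $N$ neurons independently from $p$, and divide both vectors of each by $\sqrt{Np_j}$.

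The next pre-activation is estimated without bias by $N$ independent terms of norm at most $\|\bar x\|/N$. Hence the output changes by at most $\|\bar x\|/\sqrt N$ in expectation, for each $x$. The squared Frobenius norms of the two new matrices sum to $2$, so $\mathcal F\le1$ still holds.

Apply this to the first layer and then to the second, with $N=\lceil\epsilon^{-2}\rceil$. Restrict the input to the span of the first-layer weights. It remains to treat $d\le N$ and

$$f=\Phi\circ H,\qquad H=\frac1N\sum_{i=1}^Nu_i\,(g_i)_+,\qquad g_i=\alpha_i^Th,\qquad h(x)=(W^T\bar x)_+\in\mathbb R^N,\tag{2}$$

where $\|u_i\|,\|\alpha_i\|,\|W\|_F\le1$. The map $\Phi$ consists of the remaining layers, and it is the identity if $L=3$. It is positively homogeneous and $1$-Lipschitz.

**Mixtures and waves.** A *mixture of size $T$* is a function

$$T\sum_{j=1}^Np_jv_j\sigma_j(x),\qquad\sigma_j(x)=(w_j^Tx+b_j)_+,$$

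where $p$ is a probability vector, $\|v_j\|\le1$ and $\|(w_j,b_j)\|\le1$. By Cauchy–Schwarz, $Ah$ is a mixture of size $T$ whenever $\|A\|_F\le T$. A *wave of size $T$* is a function $e^{ig}$, where $g$ is a real scalar mixture of size $T$.

Given a mixture and an integer $\kappa\ge1$, let $P$ project onto the $\kappa$ leading eigenvectors of $M=\sum_jp_jw_jw_j^T$, with $P=I$ if $\kappa\ge d$. Since $\operatorname{tr}M\le1$, the residuals $e_j(x)=\sigma_j(x)-\sigma_j(Px)$ satisfy

$$\sum_jp_je_j(x)^2\le\|x\|^2/\kappa.\tag{3}$$

### A.4 Proof of Theorem 1: upper bound

For $F(x)=\int e^{i\omega^Tx}d\mu(\omega)$, let $\|F\|_{\mathcal A}$ be the total variation of $\mu$. This norm is submultiplicative and does not increase under affine substitutions. A Gaussian with peak value one has norm one. In one variable, Cauchy–Schwarz and Plancherel give $\|F\|_{\mathcal A}\le C(\|F\|_{L^2}+\|F'\|_{L^2})$.

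**Lemma 2.** *If $e^{ig}$ is a wave of size $T$ and $r\ge T^{2/3}$, then $\|e^{-r\|x\|^2/2}e^{ig(x)}\|_{\mathcal A}\le e^{Cr}$.*

*Proof.* For $S\succeq0$ and $z\sim\mathcal N(0,I-(I+S)^{-1})$, convolution of Gaussian densities gives

$$e^{-\|u\|^2/2}=\det(I+S)^{1/2}\;\mathbb E_z\,e^{-(u-z)^T(I+S)(u-z)/2}.\tag{4}$$

The prefactor is at most $e^{\operatorname{tr}S/2}$.

Let $\|q_s\|\le1$, let each $a_s$ be $1$-Lipschitz with $a_s(0)=0$, and let $Z\sim\mathcal N(0,I)$. We first claim that

$$\Big\|e^{-\|u\|^2/2}\prod_{s=1}^na_s(q_s^Tu)\Big\|_{\mathcal A}\le C^n\,\mathbb E\prod_{s=1}^n(1+|q_s^TZ|).\tag{5}$$

Apply (4) with $S=\sum_sq_sq_s^T$. This supplies each factor with its own Gaussian. The function $t\mapsto e^{-(t-t_0)^2/2}a_s(t)$ has norm at most $C(1+|t_0|)$, so the left side of (5) is at most $C^n\,\mathbb E\prod_s(1+|q_s^Tz|)$.

Write $Z=z+z'$, where $z'\sim\mathcal N(0,(I+S)^{-1})$ is independent of $z$. Then

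$$1+|q_s^TZ|\ge(1+|q_s^Tz|)\,e^{-|q_s^Tz'|},$$

and Jensen's inequality gives $\mathbb E\exp(-\sum_s|q_s^Tz'|)\ge e^{-n}$. This proves (5).

Now put $u=\sqrt r\,x$ and apply (4) with $S=rM$, at cost $e^{r/2}$. For each fixed $z$, substitute $u=z+(I+rM)^{-1/2}y$. Up to a constant of modulus one, the function to be bounded becomes

$$e^{-\|y\|^2/2}\exp\Big(i\lambda\sum_jp_ja_j(q_j^Ty)\Big),\qquad\lambda=\frac T{\sqrt r}\le r,\qquad q_j=(I+rM)^{-1/2}w_j,$$

where each $a_j$ is $1$-Lipschitz and vanishes at zero. Expand the exponential and apply (5) to every product. The norm is at most

$$\mathbb E\,e^{C\lambda(1+V(Z))},\qquad V(Z)=\sum_jp_j|q_j^TZ|.$$

We have $\mathbb EV\le1$. Also $\sum_jp_jq_jq_j^T=M(I+rM)^{-1}\preceq I/r$, so $V$ is $r^{-1/2}$-Lipschitz. Gaussian concentration bounds the expectation by $\exp(2C\lambda+C^2\lambda^2/(2r))=e^{O(r)}$. ∎

**Lemma 3.** *Let $f$ be as in (2), and let $r\ge\ell$ be an integer. Suppose that $|F-f|\le C\epsilon$ on $2\mathcal B_2$ and $\|e^{-r\|x\|^2/2}F\|_{\mathcal A}\le e^{Cr}$. Then $f$ is within $O(\epsilon)$ on $\mathcal B_2$ of a two-layer network with $m_1=1$ and cost $e^{O(r)}$.*

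*Proof.* Let $\rho=e^{-\|x\|^2/8}$. On $2\mathcal B_2$ we have $0\le1-\rho<0.4$ and

$$1=\rho^{4r}\sum_{n\ge0}\binom{4r+n-1}{n}(1-\rho)^n .$$

The $n$th summand is at most $2^{4r}0.8^n$ there, and its norm is at most $2^{4r}4^n$. Truncating at $n=O(r)$ and multiplying by $F$ gives a function of norm $e^{O(r)}$ that is within $O(\epsilon)$ of $f$ on $2\mathcal B_2$.

Convolve it twice with the uniform distribution on $[-\delta,\delta]^d$, where $\delta=\epsilon/(2\sqrt d)$. Since $f$ is $1$-Lipschitz, the error on $\mathcal B_2$ remains $O(\epsilon)$. The Fourier multiplier is at most $\min\{1,d/(\delta\|\omega\|)^2\}$. As $d\le N$, the new Fourier measure satisfies $\int(1+\|\omega\|^2)\,d|\mu|\le e^{O(r)}$.

For $|t|\le1$, Taylor's formula reads

$$\phi(t)=\phi(-1)+\phi'(-1)(t+1)_++\int_{-1}^1\phi''(b)(t-b)_+\,db.$$

It represents $\cos(\omega^Tx+\vartheta)$ on $\mathcal B_2$ by neurons of total cost $C(1+\|\omega\|^2)$. Taking real parts and integrating proves the lemma. ∎

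For larger widths, call a circuit *small* if it has $O(1)$ layers and $e^{O(r)}$ gates, each affine or univariate, with coefficients, values and Lipschitz constants $e^{O(r)}$. Replace each univariate gate by its piecewise linear interpolant on a grid of $e^{O(r)}$ points. Errors are amplified by at most $e^{O(r)}$. Hence, for any fixed $C$, a small circuit is approximated within $e^{-Cr}$ by a ReLU network of bounded depth with widths and weights $e^{O(r)}$. By a *form* we mean a function $w^Tx$ with $\|w\|\le1$.

**Lemma 4.** *Let $\kappa\le1/\epsilon$ and $r\ge T^2/\kappa^2+\ell$ be positive integers. Consider a finite sum*

$$F=\sum_\tau\operatorname{Re}(\mu_\tau e^{ig_\tau})\,\Phi(H_\tau),\qquad\sum_\tau|\mu_\tau|\le e^r,$$

*with waves of size $T$. Suppose that $H_\tau=\sum_{i\le N}\gamma_{\tau i}u_i$ has norm at most $e^r$ on $\mathcal B_2$, and that each vector $\gamma_\tau$ is computed by a small circuit from $2\kappa$ forms. If $m\ge2(5\kappa+7r+1)$, then $F$ is within $C\epsilon$ on $\mathcal B_2$ of a network with $m_1=m$ and cost $e^{O(r)}$. The same holds if the factors $\Phi(H_\tau)$ are absent.*

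*Proof.* Fix a wave $e^{ig}$, with $P$ and $e_j$ as in (3). Draw $\nu\sim\mathrm{Poisson}(\kappa)$ and independent indices $j_1,\dots,j_\nu$ from $p$. Set

$$Y(x)=e^{ig(Px)}\prod_{s=1}^\nu(1+iz_s),\qquad z_s=Tv_{j_s}e_{j_s}(x)/\kappa .$$

The identity $\mathbb E\,a^\nu=e^{\kappa(a-1)}$ and (3) give, on $\mathcal B_2$,

$$\mathbb EY=e^{ig},\qquad\mathbb E|Y|^2\le e^{T^2/\kappa^2}\le e^r .$$

Obtain $\tilde Y$ by capping the modulus of $Y$ at $e^{4r}$ and setting it to zero when $\nu>2\kappa+7r$. The latter event has probability at most $e^{-7r}$, because $\mathbb Ee^\nu\le e^{2\kappa}$. Thus

$$|\mathbb E\tilde Y-e^{ig}|\le e^{-4r}\,\mathbb E|Y|^2+\big(e^{-7r}\,\mathbb E|Y|^2\big)^{1/2}\le2e^{-3r}.$$

Consequently, $F$ is within $2\epsilon$ of a finite combination, of total weight at most $e^r$, of functions $\chi\,\Phi(H_\tau)$ with

$$\chi=\exp\Big(\min\Big\{4r,\ \tfrac12\sum_s\log(1+z_s^2)\Big\}\Big)\cos\Big(\vartheta+g(Px)+\sum_s\arctan z_s\Big).$$

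Positive homogeneity gives

$$\chi\,\Phi(H_\tau)=\Phi\big((\chi)_+H_\tau\big)-\Phi\big((-\chi)_+H_\tau\big).$$

The scalars $(\pm\chi)_+\gamma_{\tau i}$ are computed by a small circuit, using $4ab=(a+b)^2-(a-b)^2$ for products. The circuit reads $2\kappa$ forms for $\gamma_\tau$, another $\kappa$ for $Px$, and at most $2\kappa+7r$ for the sampled neurons.

The first layer passes each form on as $(w^Tx+1)_+$, and one constant neuron supplies the biases. After it we place the ReLU approximation of the circuit, the linear map with columns $u_i$, and the layers of $\Phi$. The layers of $\Phi$ have Frobenius product at most one, so the whole sub-network has Frobenius product $e^{O(r)}$, regardless of $L$. Its first layer has at most $m/2$ neurons. Lemma 1(ii), with sufficiently large later widths, completes the proof. ∎

*Proof of the upper bound.* Let $L=3$ in (2). On $2\mathcal B_2$ we have $|g_i|<3$. Extend $(t)_+$ from $[-3,3]$ to a continuous, piecewise linear, $2\pi$-periodic function. Its $n$th Fourier coefficient is $O(n^{-2})$. Hence $f$ is within $C\epsilon$ on $2\mathcal B_2$ of a combination of waves of size $T=1/\epsilon$ with total weight $C$.

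Let $C_1$ be a large constant. If $m\le C_1T^{2/3}$, then Lemmas 2 and 3 give cost $\exp(O(T^{2/3}))=\exp(O(\psi))$.

Otherwise, take $\kappa=\lfloor m/20\rfloor$ and $r=\lceil C(T^2/\kappa^2+\ell)\rceil$. For $C_1$ large enough, $m\ge2(5\kappa+7r+1)$. Lemma 4 then gives cost $\exp(O(\psi+\ell))$. ∎

### A.5 Proof of Theorem 2

The first inequality is immediate. For the second, let $f$ be as in (2), and fix an integer $1\le\kappa\le1/\epsilon$. The estimates in Steps 1–3 hold for every $x\in2\mathcal B_2$.

**Step 1: a coarse estimate.** The vector $G=(g_i/\sqrt N)_i$ is a mixture of size one. With $P$ and $e_j$ as in (3), draw $j_1,\dots,j_\kappa$ independently from its distribution $p$, and set

$$\hat G=G(Px)+\frac1\kappa\sum_{s=1}^\kappa v_{j_s}e_{j_s}(x),\qquad\hat g=\sqrt N\,\hat G .$$

The vector $\hat G$ is a $3$-Lipschitz function of $2\kappa$ forms. By (3),

$$\mathbb E\,\frac1N\sum_i(\hat g_i-g_i)^2\le\frac C{\kappa^2},\qquad\max_i|\hat g_i|\le\frac C\epsilon.\tag{6}$$

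Steps 2 and 3 use only these two properties of $\hat g$.

**Step 2: refinement by noisy observations.** Fix a real even function $\phi$ with $\|\phi\|_{L^2}=1$ whose Fourier transform is smooth and supported in $[-1,1]$. Let $\xi$ have density $\phi^2$. All its moments are finite.

Put $s_a=2^{-a}/\kappa$, and let $J\ge0$ be the first index with $s_J\le\epsilon$. Then $s_J>\epsilon/2$ and $J\le C\ell$. For $0\le a\le J$, let $n_a=(J+1)4^{J-a}$. Let $\Delta_a$ be the average of $n_a$ independent copies of

$$u_i\big[(g_i+s_0\xi)_+-(\hat g_i)_+\big]\quad(a=0),\qquad u_i\big[(g_i+s_a\xi)_+-(g_i+s_{a-1}\xi')_+\big]\quad(a\ge1).$$

Here $i$ is uniform, $\xi'$ is an independent copy of $\xi$, and $\hat g$ is held fixed. Different levels are sampled independently. Define

$$\hat H=\frac1N\sum_iu_i(\hat g_i)_++\sum_{a=0}^J\Delta_a .$$

Given $\hat g$, the mean of $\hat H$ telescopes to $\frac1N\sum_iu_i\,\mathbb E(g_i+s_J\xi)_+$, which is within $C\epsilon$ of $H$. By (6), the variance is at most $C\sum_as_a^2/n_a\le C\epsilon^2$. Therefore

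$$|\mathbb E\,\Phi(\hat H)-f|\le C\epsilon,\qquad\mathbb E\|\hat H\|^2\le C.$$

Once the indices are drawn, $\hat H=\hat H(\hat g,t)$ is a function of $\hat g$ and of $D$ observations $t_o=g_{i(o)}(x)+s(o)\xi_o$. The noise scales satisfy $\epsilon/2<s(o)\le1$, and

$$D\le\frac{C\ell}{(\kappa\epsilon)^2},\qquad\sum_os(o)^{-2}\le2\sum_a\frac{n_a}{s_a^2}\le\frac{C\ell^2}{\epsilon^2}.\tag{7}$$

**Step 3: expansion into waves.** Restrict $t$ to $Q=[-1/\epsilon,1/\epsilon]^D$. Since $\xi$ has all moments, $\Pr(t\notin Q)\le C\epsilon^2$. By Cauchy–Schwarz, the restriction changes $\mathbb E\,\Phi(\hat H)$ by $O(\epsilon)$. On $Q$ we have $\|\hat H\|\le C\ell/\epsilon$.

The joint noise density is $\varphi^2$, where $\varphi(z)=\prod_os(o)^{-1/2}\phi(z_o/s(o))$. With the unitary Fourier transform, $|\hat\varphi|^2$ is the density of a vector $\omega$ with independent symmetric coordinates $|\omega_o|\le1/s(o)$.

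For independent centered vectors with $\|X_o\|\le b_o$, Hoeffding's inequality in Hilbert space [18] states that

$$\Pr\Big(\Big\|\sum_oX_o\Big\|>y\Big)\le2\exp\Big(-\frac{y^2}{2\sum_ob_o^2}\Big).$$

By (7), for $T=C\ell^{3/2}/\epsilon$ the set

$$\Omega=\Big\{\omega:\Big\|\sum_o\omega_o\alpha_{i(o)}\Big\|\le T/2\Big\}$$

has probability at least $1-\epsilon^6$. Let $\tilde\varphi$ be the real function with Fourier transform $\hat\varphi\,\mathbb 1_\Omega$. Plancherel gives $\|\varphi-\tilde\varphi\|_{L^2}\le\epsilon^3$, so $\|\varphi^2-\tilde\varphi^2\|_{L^1}\le2\epsilon^3$. Hence

$$f(x)=\mathbb E\int_Q\Phi\big(\hat H(\hat g,t)\big)\;\tilde\varphi^2\big(t-(g_{i(o)}(x))_o\big)\,dt+O(\epsilon),\tag{8}$$

where the expectation is over $\hat g$ and the indices.

The Fourier measure of $\tilde\varphi^2$ is supported in $\Omega+\Omega$. Its total variation is at most $\|\hat\varphi\|_{L^1}^2\le(4/\epsilon)^D$. For $\omega\in\Omega+\Omega$, the function $\sum_o\omega_og_{i(o)}=(\sum_o\omega_o\alpha_{i(o)})^Th$ is a mixture of size $T$. Thus (8) is a combination of waves of size $T$, each multiplied by a factor $\Phi(\hat H)$, with total weight at most

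$$(8/\epsilon^2)^D\le\exp\big(C\ell^2/(\kappa\epsilon)^2\big).\tag{9}$$

**Step 4: large $m$.** Suppose that $m>C_1T^{2/3}$. Take $\kappa=\lfloor m/20\rfloor$ and $r=\lceil C(T^2/\kappa^2+\ell)\rceil$, as in A.4. For fixed indices and $t$, the coefficients of the $u_i$ in $\hat H$ are computed by a small circuit from the $2\kappa$ forms of Step 1. By (9), Lemma 4 applies to (8). The cost is $e^{O(r)}\le\exp(C(1+\psi)\ell^3)$.

**Step 5: two-layer approximation.** Take $\kappa=\lceil\epsilon^{-2/3}\rceil$. Before computing $\hat g$, add to each of its $2\kappa$ forms an independent noise with density $\kappa^2(1-\kappa^2|y|)_+$. This moves $\hat G$ by at most $C/\kappa$. Hence (6), and with it (8), remains valid.

Write the expectation over the perturbed forms as an integral over their values $y\in[-3,3]^{2\kappa}$. For fixed $y$, $t$ and indices, the factor $\Phi(\hat H)$ is a constant of size at most $C\ell/\epsilon$. Each noise density, viewed as a function of $x$, has $\mathcal A$-norm at most $\kappa^2$.

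Let $F$ be the resulting integral, and let $r=\lceil C\ell^2\epsilon^{-2/3}\rceil\ge T^{2/3}$. By (9) and Lemma 2,

$$\|e^{-r\|x\|^2/2}F\|_{\mathcal A}\le(6\kappa^2)^{2\kappa}\cdot\frac{C\ell}\epsilon\cdot e^{C\ell^2/(\kappa\epsilon)^2}\cdot e^{Cr}=e^{O(r)}.$$

Lemma 3 gives a two-layer network with $m_1=1$ and cost $\exp(C\epsilon^{-2/3}\ell^2)$.

Finally, if $m\le C_1T^{2/3}$, then $m\le C\ell\epsilon^{-2/3}$, so $\psi\ge c\,\epsilon^{-2/3}/\ell^2$. The two-layer cost is then at most $\exp(C\psi\ell^4)$. Together with Step 4, this covers every $m$. ∎

### A.6 Proof of Proposition 1

For the upper bound, sample $N=\lceil2\epsilon^{-2}\rceil$ first-layer neurons as in A.3 and average over the outcomes. Then apply Lemma 1(ii) with $m_1'=2N$ and $m_2'=2m_2$.

For the lower bound, let $r=\lceil\epsilon^{-\delta/8}\rceil$, and choose $M=2^b\in[mr^2,2mr^2]$. Then $b=O(\ell)$. Consider the uniform distribution on the unit vectors

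$$x=(y_1,\dots,y_r)/\sqrt{rb},\qquad y_s\in\{\pm1\}^b.$$

For independent uniformly random functions $\chi_s:\{\pm1\}^b\to\{\pm1\}$, put $F(x)=\prod_s\chi_s(y_s)$.

**The cost of $F$.** A parity of $y_s$ is a bounded function of an integer in $[-b,b]$. Interpolation represents it by $O(b)$ neurons of total cost $O(b^2\sqrt r)$. By Parseval, the Fourier–Walsh coefficients of $\chi_s$ have absolute sum at most $\sqrt M$. Thus $\sum_s\chi_s$ has two-layer cost $O(r^{3/2}b^2\sqrt M)$.

The value of $F$ is determined by this sum, which is an integer in $[-r,r]$. Another interpolation with $O(r)$ neurons, followed by Lemma 1(ii), realizes $F$ on the chosen points with three layers and cost

$$O(r^{5/2}b^2\sqrt M)=O(\ell^2\epsilon^{-1+\delta/16}).$$

For small $\epsilon$, the function $2\epsilon F$ therefore agrees on these points with a target of cost at most one.

**Correlation with narrow networks.** By Lemma 1(i), a three-layer network with $m_1\le m$ and cost $B$ is a combination, of total weight at most $B$, of functions

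$$a(x)=\big(\alpha^T(W^T\bar x)_+\big)_+,\qquad\alpha\in\mathbb R^m,\quad\|\alpha\|,\|W\|_F\le1.$$

These are bounded by $\sqrt2$ and are $O(1)$-Lipschitz in their $m(rb+2)$ parameters. They therefore have a uniform $2^{-r}$-net of size $\exp(Cmr^2b)\le\exp(CMb)$.

For fixed $a$, the correlation $X=\mathbb E_x[aF]$ is a polynomial of degree $r$ in the random signs $\chi_s(y)$, with $\|X\|_{L^2}\le\sqrt2M^{-r/2}$. Bonami's inequality [19] gives $\|X\|_{L^q}\le q^{r/2}\|X\|_{L^2}$ for $q\ge2$. Taking $q=M/64$, we obtain $\|X\|_{L^q}\le4^{-r}$, and hence

$$\Pr(|X|>2^{-r})\le2^{-rM/64}.$$

Since $r/b\to\infty$ as $\epsilon\to0$, a union bound over the net shows that some $F$ has absolute correlation at most $2^{1-r}$ with every $a$. Any $\epsilon$-approximation of $2\epsilon F$ has correlation at least $\epsilon$ with $F$. Therefore $B\ge\epsilon\,2^{r-1}$, which gives $\log B\ge\epsilon^{-\delta/9}$ for sufficiently small $\epsilon$. ∎
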